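# Minimum width for universal approximation using smooth ReLU-like networks on unbounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a compact domain, ReLU and its smooth variants share the minimum width $\max\{d_x,d_y\}$ for $L^p$ approximation when $d_x\ge2$ (Kim, Min, and Park, 2024). We determine how far compactness can be relaxed for Softplus, GELU, SiLU, and Mish. We first show that their minimum width on $\mathbb R^{d_x}$ is exactly $\max\{d_x+1,d_y\}$. For the three non-monotone activation functions, this lower bound fails after an arbitrarily small uniform perturbation, and our proof uses functional transcendence in place of topology. We next find the minimum width on every domain satisfying a mild thickness condition. The compact-domain value persists if $\exp(-k\,\mathrm{dist}(x,\mathcal R)^\gamma)$ is integrable over the domain for some ray $\mathcal R$ and some $k>0$, and the whole-space value holds otherwise. Here $\gamma=2$ for GELU and $\gamma=1$ for the others. Consequently, there are domains on which GELU needs fewer neurons per layer than SiLU, and domains on which it needs more than ReLU.

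## 1 Introduction

Networks of unlimited depth are universal approximators only if they are wide enough. The smallest sufficient width $w_{\min}$ depends on the input dimension $d_x$ and the output dimension $d_y$, and Kim et al. (2024) discovered that it also depends on the domain. For $d_x\ge2$, ReLU networks need width $\max\{d_x,d_y\}$ for $L^p$ approximation on a cube, whereas they need $\max\{d_x+1,d_y\}$ on $\mathbb R^{d_x}$. The same work shows that eight ReLU-like activation functions behave exactly as ReLU on a cube.

This raises two questions. Is the extra neuron still necessary on $\mathbb R^{d_x}$ for GELU, SiLU, and Mish? If so, where between the cube and the whole space does it become necessary?

The usual method for such lower bounds perturbs the layers of a narrow network into injective maps. It does not apply to GELU, SiLU, and Mish, which are not monotone. In fact, no argument that tolerates small perturbations can apply: we show that cutting off their tails, however far out, removes the need for the extra neuron. We answer both questions by using the exact formulas of these functions.

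**Table 1:** Minimum widths for $L^p$ approximation, with $p\in[1,\infty)$ and $d_x\ge2$.

| Reference | Domain | Activation | Bound |
|---|---|---|---|
| Park et al. (2021) | $\mathbb R^{d_x}$ | ReLU | $w_{\min}=\max\{d_x+1,d_y\}$ |
| Cai (2023) | $[0,1]^{d_x}$ | arbitrary | $w_{\min}\ge\max\{d_x,d_y\}$ |
| Kim et al. (2024) | $[0,1]^{d_x}$ | ReLU, ReLU-like | $w_{\min}=\max\{d_x,d_y\}$ |
| Shin et al. (2025) | $[0,1]^{d_x}$ | squashable | $w_{\min}=\max\{d_x,d_y\}$ |
| **Theorem 1** | $\mathbb R^{d_x}$ | GELU, SiLU, Mish | $w_{\min}=\max\{d_x+1,d_y\}$ |
| **Theorem 2** | has a $\gamma$-exit† | Softplus, GELU, SiLU, Mish | $w_{\min}=\max\{d_x,d_y\}$ |
| **Theorem 2** | thick, no $\gamma$-exit† | Softplus, GELU, SiLU, Mish | $w_{\min}=\max\{d_x+1,d_y\}$ |
| **Theorem 4** | $\mathbb R^{d_x}$ | Hardswish; truncated GELU, SiLU, Mish | $w_{\min}=\max\{d_x,d_y\}$ |

† See Definitions 1 and 2.

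### 1.1 Related works

**Compact domains.** Cai (2023) finds the minimum width for $L^p$ approximation by Leaky-ReLU networks, and Rochau et al. (2024) give a constructive proof. Kim et al. (2024) treat ReLU and its variants. Shin et al. (2025) extend this to squashable activation functions, which include all non-affine analytic ones. For uniform approximation, larger lower bounds are proved by Hanin and Sellke (2017), Johnson (2019), Hwang (2023), Kim et al. (2024), and Chu and Weinkove (2026). These lower bounds all concern monotone activation functions.

**Unbounded domains.** Lu et al. (2017) show that ReLU networks of width $d_x$ are not dense in $L^1(\mathbb R^{d_x},\mathbb R)$. Kidger and Lyons (2020) prove the upper bound $d_x+d_y+1$ for ReLU on $\mathbb R^{d_x}$, and Park et al. (2021) obtain the exact value. Wang and Qu (2022) study the corresponding question for depth, on strips, half-planes, and the whole space. To our knowledge, no $L^p$ lower bound above $\max\{d_x,d_y\}$ was known for GELU, SiLU, or Mish.

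**Sources of our tools.** Our upper bound uses the coding scheme of Park et al. (2021) and the rescaling of activation functions in Kim et al. (2024). Our lower bound needs the linear independence of hidden neurons. Statements of this type are proved for sigmoidal networks, by tracking complex poles, in Fefferman (1994) and Vlačić and Bölcskei (2022). We prove the version we need using the theorem and the differential-form method of Ax (1971); see also Rosenlicht (1976) and Blázquez-Sanz et al. (2021). Our decay estimate uses the ascending chain of ideals generated by derivatives, as in Novikov and Yakovenko (1999).

### 1.2 Summary of results

- Theorem 1 shows that GELU, SiLU, and Mish need the extra neuron on $\mathbb R^{d_x}$.
- Theorem 2 gives the exact minimum width for these functions and Softplus on all thick domains.
- Corollary 3 locates the transition. If a horn of radius $(\log x_1)^\beta$ is removed from $\mathbb R^{d_x}$, the threshold is $\beta=1/2$ for GELU and $\beta=1$ for Softplus, SiLU, and Mish.
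- Theorem 4 shows that Theorem 1 fails for Hardswish, and for smooth functions arbitrarily close to GELU, SiLU, or Mish.

### 1.3 Organization

Section 2 fixes the notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds in Theorem 2, and Section 6 concludes. The appendices prove two lemmas of Section 5, Corollary 3, and Theorem 4.

## 2 Problem setup and notation

A *$\sigma$ network* is a map $f=t_L\circ\phi\circ t_{L-1}\circ\cdots\circ\phi\circ t_1$, where each $t_\ell$ is affine and $\phi$ applies $\sigma$ to every coordinate. It has *width $w$* if every hidden layer has at most $w$ neurons. By adding neurons with zero weights, we may assume that each has exactly $w$. The *pre-activations* of $f$ are the coordinates of $t_\ell\circ\phi\circ\cdots\circ t_1$ for $\ell<L$, viewed as functions of the input.

Throughout, $p\in[1,\infty)$ and $d_x\ge2$. A *domain* is a measurable set $\mathcal X\subset\mathbb R^{d_x}$ with non-empty interior, equipped with the Lebesgue measure. We write $w_{\min}$ for the least $w$ such that, for all $f^*\in L^p(\mathcal X,\mathbb R^{d_y})$ and $\varepsilon>0$, some network $f$ of width $w$ satisfies $\|f-f^*\|_p\le\varepsilon$. We use $|\cdot|$ for the Euclidean norm and $\mathcal B(x,r)$ for open balls. The positive constants $c,C$ may change from line to line.

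Let $\mathcal S\triangleq\{\text{Softplus},\text{GELU},\text{SiLU},\text{Mish}\}$; see Appendix A. The *tail exponent* of $\varphi\in\mathcal S$ is $\gamma=2$ for GELU and $\gamma=1$ otherwise. Each $\varphi\in\mathcal S$ is real analytic and Lipschitz, $\varphi-\mathrm{ReLU}$ is bounded, and
$$|\varphi(t)|\le Ce^{-c|t|^\gamma}\qquad\text{for all }t\le0.\tag{1}$$

For any $\sigma$, put $\sigma_K(t)\triangleq\sigma(Kt)/K$. Every $\sigma_K$ network is a $\sigma$ network of the same width, and $\sigma_K$ has the same Lipschitz constant as $\sigma$. If $\sigma-\mathrm{ReLU}$ is bounded, then $\sigma_K\to\mathrm{ReLU}$ uniformly on $\mathbb R$ as $K\to\infty$.

**Definition 1.** A Borel measure $\mu$ on $\mathbb R^d$ has a *$\gamma$-exit* if there are a ray $\mathcal R$ and $k>0$ such that
$$\int\exp\big(-k\,\mathrm{dist}(x,\mathcal R)^\gamma\big)\,d\mu(x)<\infty.$$
A domain has a $\gamma$-exit if the Lebesgue measure restricted to it does.

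**Definition 2.** A domain $\mathcal X$ is *thick* if, for some $r>0$, every $x\in\mathcal X$ has a point $x'$ with $|x-x'|\le1/r$ and $\mathcal B(x',r)\subset\mathcal X$.

For example, every non-empty union of unit lattice cubes is thick. Both properties are preserved by invertible affine maps, and the ray in Definition 1 may be translated freely, since these operations only affect the choice of $r$ and $k$.

## 3 Main results

**The whole Euclidean space.** Our first result shows that non-monotonicity does not save a neuron.

**Theorem 1.** *Let $\varphi\in\{\mathrm{GELU},\mathrm{SiLU},\mathrm{Mish}\}$. Then $w_{\min}=\max\{d_x+1,d_y\}$ for $\varphi$ networks to be dense in $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$.*

The main content is the lower bound. Since $\mathbb R^{d_x}$ is thick and has no exit, Theorem 1 is a special case of the next result.

**General domains.**

**Theorem 2.** *Let $\varphi\in\mathcal S$ have tail exponent $\gamma$, and consider approximation in $L^p(\mathcal X,\mathbb R^{d_y})$ by $\varphi$ networks on a domain $\mathcal X$.*

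*(a) If $\mathcal X$ has a $\gamma$-exit, then $w_{\min}=\max\{d_x,d_y\}$.*

*(b) If $\mathcal X$ is thick and has no $\gamma$-exit, then $w_{\min}=\max\{d_x+1,d_y\}$. Moreover, the zero function is the only $\varphi$ network of width $d_x$ in $L^p(\mathcal X,\mathbb R^{d_y})$.*

A half-space has an exit, so the compact-domain value holds on every convex domain other than $\mathbb R^{d_x}$. On the other hand, removing finitely many infinite cylinders from $\mathbb R^{d_x}$ creates no exit. The transition occurs at a logarithmic scale. For $\beta>0$, let
$$\mathcal X_\beta\triangleq\mathbb R^{d_x}\setminus\{(t,y)\in\mathbb R\times\mathbb R^{d_x-1}:t>1,\ |y|<(\log t)^\beta\}.$$

**Corollary 3.** *If $d_y\le d_x$, then the minimum width for $L^p(\mathcal X_\beta,\mathbb R^{d_y})$ is as follows.*

| Activation | $0<\beta<1/2$ | $1/2\le\beta<1$ | $\beta\ge1$ |
|---|---|---|---|
| ReLU | $d_x$ | $d_x$ | $d_x$ |
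| GELU | $d_x+1$ | $d_x$ | $d_x$ |
| Softplus, SiLU, Mish | $d_x+1$ | $d_x+1$ | $d_x$ |

**Truncated activation functions.** Kim et al. (2024) note that their upper bound holds whenever width-one networks approximate ReLU on compact sets. Theorem 1 has no such extension.

**Theorem 4.** *Let $\sigma$ be a Lipschitz function that vanishes on a left half-line, with $\sigma-\mathrm{ReLU}$ bounded. Suppose that $\sigma(t^*+s)=\sigma(t^*)+\lambda s^n+o(s^n)$ as $s\to0$, for some $t^*\in\mathbb R$, $\lambda\ne0$, and even $n\ge2$. Then $w_{\min}=\max\{d_x,d_y\}$ for $\sigma$ networks to be dense in $L^p(\mathbb R^{d_x},\mathbb R^{d_y})$.*

Hardswish satisfies these conditions with $t^*=-3/2$. So does the product of GELU, SiLU, or Mish with a smooth cutoff that is $0$ on $(-\infty,-T-1]$ and $1$ on $[-T,\infty)$, for large $T$: take $t^*$ to be the minimizer. These products converge uniformly to the original function as $T\to\infty$.

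## 4 Tight upper bound on minimum width for $L^p$ approximation

The upper bounds in Theorem 2 follow from two lemmas.

**Lemma 5.** *Let $\varphi\in\mathcal S$ have tail exponent $\gamma$, let $d\ge2$, and let $\mu$ be a Borel measure on $\mathbb R^d$ with a $\gamma$-exit. Every compactly supported continuous $f^*:\mathbb R^d\to\mathbb R$ is an $L^p(\mu)$ limit of $\varphi$ networks of width $d$.*

**Lemma 6.** *Let $\sigma$ be Lipschitz with $\sigma-\mathrm{ReLU}$ bounded, and let $w\ge2$. Suppose that every non-negative compactly supported continuous function is an $L^p(\mathcal X,\mathbb R)$ limit of $\sigma$ networks of width $w$. Then $\sigma$ networks of width $\max\{w,d_y\}$ are dense in $L^p(\mathcal X,\mathbb R^{d_y})$.*

These lemmas give the upper bound in (a) directly. For (b), identify $\mathcal X$ with $\{0\}\times\mathcal X\subset\mathbb R^{d_x+1}$. Its $d_x$-dimensional measure has a $\gamma$-exit along the first axis. Extend the target continuously with compact support, apply Lemma 5 with $d=d_x+1$, and restrict the networks to $\{0\}\times\mathbb R^{d_x}$. Lemma 6 then gives $w_{\min}\le\max\{d_x+1,d_y\}$.

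### 4.1 Coding scheme with decaying tails (proofs of Lemmas 5 and 6)

*Proof of Lemma 6.* It suffices to approximate $\sum_{j=1}^nv_j\mathbf 1_{\mathcal A_j}$, where the $\mathcal A_j\subset\mathcal X$ are disjoint, bounded, and measurable. Put $v_0=0$. We use the following decoder (Park et al., 2021; Lemma 6 in Kim et al., 2024): finitely many distinct real numbers can be mapped to prescribed points of $[0,1]^{d_y}$, within any tolerance, by a ReLU network of width $\max\{d_y,2\}$.

Rescale its output, replace ReLU by $\sigma_K$ for large $K$, and subtract the value at zero. This gives a Lipschitz $\sigma$ network $H$ with $H(0)=0$ and with $H(j)$ arbitrarily close to $v_j$. For $\iota=\sum_jj\mathbf 1_{\mathcal A_j}$, the function $H\circ\iota$ is then close to the target in $L^p$. Non-negative compactly supported continuous functions approximate $\iota$ in $L^p$, so networks $g$ of width $w$ do as well. Finally, $\|H\circ g-H\circ\iota\|_p\le C\|g-\iota\|_p$, where $C$ depends only on $H$. ∎

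For Lemma 5, it is not enough to replace ReLU by $\varphi_K$ in an arbitrary ReLU network, because a small uniform error need not be integrable. We construct a network whose essential cancellations hold for every activation function. Define
$$\Delta\triangleq\Big\{x\in(0,1)^d:\sum_jx_j<1\Big\},\qquad \mathcal T\triangleq\Big\{x\in\mathbb R^d:x_2,\dots,x_d>0,\ \sum_j\mathrm{ReLU}(x_j)<1\Big\}.$$
Let $\Gamma(x)\triangleq\max\{x_1,|x_2|,\dots,|x_d|\}$, which is the $\ell^\infty$ distance from $x$ to the ray $\{-te_1:t\ge0\}$.

**Lemma 7.** *Let $d\ge2$, $\varepsilon>0$, and $\Lambda\ge1$. Let $f^*:\mathbb R^d\to\mathbb R$ be continuous with compact support in $\Delta$, and let $\mu$ be a Borel measure with $\mu(\mathcal T)<\infty$. For every $\Lambda$-Lipschitz $h$ with $\|h-\mathrm{ReLU}\|_\infty\le1$, there is an $h$ network $f_h$ of width $d$ such that the following hold with $C$ independent of $h$:*

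*(i) $f_{\mathrm{ReLU}}$ is bounded, vanishes outside $\mathcal T$, and satisfies $\|f_{\mathrm{ReLU}}-f^*\|_{L^p(\mu)}\le\varepsilon$;*

*(ii) $\|f_h-f_{\mathrm{ReLU}}\|_\infty\le C\|h-\mathrm{ReLU}\|_\infty$;*

*(iii) $|f_h(x)|\le C\sup_{t\le-\Gamma(x)/2}|h(t)|$ whenever $\Gamma(x)\ge2(d+2)$.*

*Proof of Lemma 5.* Choose affine coordinates in which the ray has direction $-e_1$ and $f^*$ is supported in $\Delta$. Then $e^{-k\Gamma^\gamma}$ is $\mu$-integrable for some $k$. Since $\Gamma\le1$ on $\mathcal T$, we have $\mu(\mathcal T)<\infty$.

Apply Lemma 7 with $h=\varphi_K$. By (i) and (ii), the networks $f_{\varphi_K}$ are uniformly bounded and converge pointwise to $f_{\mathrm{ReLU}}$. By (iii) and (1), $|f_{\varphi_K}|^p\le Ce^{-k\Gamma^\gamma}$ for all large $K$, with $C$ independent of $K$. Dominated convergence gives $f_{\varphi_K}\to f_{\mathrm{ReLU}}$ in $L^p(\mu)$, and (i) completes the proof. ∎

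### 4.2 Encoder with exact cancellations (proof of Lemma 7)

We use the two gates
$$M(a,v)\triangleq h(a)-h(a-v),\qquad \widetilde M(a,v)\triangleq M(a,v)-M(0,v).$$
They cost two and three neurons, respectively, and $M(a,\cdot)$ costs one neuron when $a$ is constant. For every $\Lambda$-Lipschitz $h$,
$$|M(a,v)|\le\Lambda|v|,\qquad|\widetilde M(a,v)|\le2\Lambda\min\{|a|,|v|\}.\tag{2}$$
If $h=\mathrm{ReLU}$, then $M(a,v)=\min\{a,v\}$ for $a\ge0$, $M(a,v)=0$ for $a\le0\le v$, and $\widetilde M(a,v)=\min\{a,v\}$ for $a,v\ge0$.

Fix an integer $N\ge2$ and $\delta\in(0,1/N)$, to be chosen below.

**Step 1: cutting off.** In two layers of width $d$, compute $u_j=h(x_j)$ and $a=(1-\sum_ju_j)/\delta$, and then the $d$ registers
$$s=\delta h(a),\qquad v_2=M(a,u_2),\qquad v_i=M(1,u_i)\quad(3\le i\le d).$$
Write $v_i^0$ for these initial values of $v_i$. If $h=\mathrm{ReLU}$, all registers lie in $[0,1]$, and some $v_i^0$ is zero whenever $x\notin\mathcal T$.

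From now on, a register that is idle in a layer passes through $M(B,\cdot)$. The constant $B$ is so large that this does not change the register when $h=\mathrm{ReLU}$.

**Step 2: encoding.** Let $\psi:[0,1]\to\mathbb R$ be the continuous function with $\psi(0)=0$ that equals $j$ on $\mathcal I_j\triangleq[j/N+\delta,(j+1)/N]$ for $0\le j<N$ and is affine on the gaps. Write
$$\psi(v)=\sum_{l=1}^m\lambda_l\min\{c_l,v\},\qquad1=c_1>\dots>c_m=\delta.$$
For each $i\ge2$ and for $l=1,\dots,m$ in turn, update $v_i\leftarrow M(c_l,v_i)$ and then $s\leftarrow s+N^{i-2}\lambda_lv_i$. If $h=\mathrm{ReLU}$, the result is
$$s=\mathrm{ReLU}\Big(1-\sum_ju_j\Big)+\sum_{i\ge2}N^{i-2}\psi(v_i^0)\in[0,N^{d-1}],\qquad v_i=\min\{\delta,v_i^0\}.$$

**Step 3: merging.** Update $s\leftarrow M(s,N^{d-1}v_2/\delta)$ and discard $v_2$. This uses $2+(d-2)$ neurons. Then, for $i=3,\dots,d$, update $s\leftarrow\widetilde M(s,N^{d-1}v_i/\delta)$ and discard $v_i$. This uses $3+(d-i)\le d$ neurons.

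**Step 4: decoding.** For $j_2,\dots,j_d\in\{0,\dots,N-1\}$, put $n=\sum_iN^{i-2}j_i$. The intervals $n+[\delta,1]$ are disjoint and omit zero. Hence there is a continuous piecewise linear $\chi$ on $[0,N^{d-1}]$ with $\chi(0)=0$, $|\chi|\le\|f^*\|_\infty$, and
$$\Big|\chi(n+\tau)-f^*\Big(1-\tau-\sum_i\frac{j_i}N,\frac{j_2}N,\dots,\frac{j_d}N\Big)\Big|\le\frac1N\qquad\text{for all }\tau\in[\delta,1].$$
Apply the procedure of Step 2 to $\chi$ and the register $s$, accumulating the sum in a second register that starts at zero. Its final value is $f_h(x)$. This step has width two.

**Verification of (i).** Let $h=\mathrm{ReLU}$. Outside $\mathcal T$, Step 3 returns zero, so $f_{\mathrm{ReLU}}=f^*=0$. On $\mathcal T$ we have $f^*(u)=f^*(x)$, since either $u=x$ or both values vanish.

Let $\mathcal G_\delta$ be the set of $x\in\mathcal T$ with $\sum_ju_j\le1-\delta$ and $x_2,\dots,x_d\in\bigcup_j\mathcal I_j$. On $\mathcal G_\delta$ we have $a\ge1$ and $v_i^0=x_i\ge\delta$, so Step 3 leaves $s$ unchanged. The error there is at most $1/N+\omega(d/N)$, where $\omega$ is the modulus of continuity of $f^*$ in the $\ell^\infty$ norm. On $\mathcal T\setminus\mathcal G_\delta$, the error is at most $2\|f^*\|_\infty$. As $\delta\downarrow0$, the sets $\mathcal G_\delta$ increase to $\mathcal T$. Choosing $N$ large and then $\delta$ small proves (i).

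**Verification of (ii).** The two networks have the same weights, their biases differ by at most $C\|h-\mathrm{ReLU}\|_\infty$, and ReLU is Lipschitz. Induction on the layers gives (ii).

**Verification of (iii).** By (2), Step 2 preserves the bounds $|v_i|\le C|v_i^0|$, Step 3 ends with $|s|\le C\min_i|v_i^0|$, and Step 4 returns at most $C|s|$ in absolute value. Therefore
$$|f_h(x)|\le C\min\big\{|h(x_2)|,\dots,|h(x_d)|,\ |h(a)|+|h(a-u_2)|\big\}.$$
This proves (iii) if $\Gamma(x)=-x_i$ for some $i\ge2$. Otherwise $\Gamma(x)=x_j$ for some $j$, so $\sum_ju_j\ge\Gamma(x)-d$. Since $u_2\ge-1$ and $\delta<1$, both $a$ and $a-u_2$ are at most $d+2-\Gamma(x)\le-\Gamma(x)/2$. ∎

## 5 Lower bound on minimum width for unbounded domains

For any activation function, networks of width less than $\max\{d_x,d_y\}$ are not dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$ (Lemma 1 in Cai, 2023). Every domain contains a cube, so $w_{\min}\ge\max\{d_x,d_y\}$ always holds. It remains to prove the last sentence of Theorem 2(b). We may consider each output coordinate separately.

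The first ingredient shows that the construction in Section 4 cannot be improved. There, the layers after the first vanish on $d-1$ coordinate hyperplanes. They cannot vanish on all $d$.

**Lemma 8.** *Let $\varphi\in\mathcal S$ and $d\ge2$. If a $\varphi$ network $G:\mathbb R^d\to\mathbb R$ of width $d$ vanishes on $\Pi_i\triangleq\{u:u_i=0\}$ for every $i\in\{1,\dots,d\}$, then $G\equiv0$.*

The second ingredient shows that, at any width and depth, a network cannot decay with a larger tail exponent than its activation function. It is proved in Appendix B.

**Lemma 9.** *Let $\varphi\in\mathcal S$ have tail exponent $\gamma$, let $g:\mathbb R^n\to\mathbb R$ be a non-zero $\varphi$ network, and let $r>0$. There are $c,k>0$ such that $\|g\|_{L^p(\mathcal B(y,r))}\ge ce^{-k|y|^\gamma}$ for all $y\in\mathbb R^n$.*

### 5.1 Finding an exit (proof of the lower bound in Theorem 2(b))

Write $d=d_x$. Suppose that $\mathcal X$ is thick and that $f\in L^p(\mathcal X,\mathbb R)$ is a non-zero $\varphi$ network of width $d$. We show that $\mathcal X$ has a $\gamma$-exit.

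**A non-zero limit at infinity.** We claim that, in suitable affine coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, there is a non-zero $\varphi$ network $g$ with
$$|f(t,y)-g(y)|\le C|\varphi(t)|.\tag{3}$$
If the first affine map $t_1$ is not injective, then $f$ is constant in some direction, and we can arrange that $f(t,y)=g(y)$.

Otherwise, use $t_1$ as the change of coordinates, so that $f=G\circ\phi$ for a non-zero network $G$ of width $d$. By Lemma 8, after permuting coordinates, $G$ does not vanish identically on $\Pi_1$. Put $g(y)=G(0,\phi(y))$. This network is non-zero because $G$ is analytic and $\phi(\mathbb R^{d-1})$ has non-empty interior. Since $G$ is Lipschitz, (3) follows.

**Integrating along the ray.** Let $r$ be as in Definition 2 and put $r'=r+1/r$. Take $x=(t,y)\in\mathcal X$ with $t\le0$. The set $\mathcal X\cap\mathcal B(x,r')$ contains a cylinder $(t'-r/2,t'+r/2)\times\mathcal B(y',r/2)$ with $|(t',y')-x|\le1/r$. Applying Lemma 9, (3), and (1) on this cylinder gives
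$$\|f\|_{L^p(\mathcal X\cap\mathcal B(x,r'))}\ge c_1e^{-k_1|y|^\gamma}-C_1e^{-c_2|t|^\gamma},$$
with positive constants independent of $x$.

For large $A$, the second term is at most half of the first on $\mathcal C\triangleq\{(t,y):t\le-A(1+|y|)\}$. Taking $p$-th powers and using Fubini's theorem, we obtain
$$\int_{\mathcal X\cap\mathcal C}e^{-pk_1|y|^\gamma}\,dx\le C\int_{\mathbb R^d}\|f\|^p_{L^p(\mathcal X\cap\mathcal B(x,r'))}\,dx\le C\|f\|^p_{L^p(\mathcal X)}<\infty.$$
Let $\mathcal R=\{(t,0):t\le0\}$. On $\mathcal C$ we have $\mathrm{dist}(x,\mathcal R)=|y|$. Outside $\mathcal C$ we have $|x|\le A+(A+1)\,\mathrm{dist}(x,\mathcal R)$, so $\exp(-pk_1\mathrm{dist}(x,\mathcal R)^\gamma)$ is integrable there too. Hence $\mathcal X$ has a $\gamma$-exit. ∎

### 5.2 Deforming the activation function (proof of Lemma 8)

**The regular case.** First let $G$ use any real analytic activation function whose derivative is non-zero at every pre-activation value of the input $u=0$. Let $t_\ell$ be the first affine map of $G$ that is not injective. It exists because the output is scalar and $d\ge2$. Write $G=G'\circ H$, where $G'$ begins with $t_\ell$.

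The differential of $H$ at zero is invertible, and $G'$ is constant along some direction $b\ne0$. The vector $(dH_0)^{-1}b$ has a non-zero coordinate, say the $i$-th. Then the map
$$\Pi_i\times\mathbb R\to\mathbb R^d,\qquad(u,s)\mapsto H(u)+sb,$$
has an invertible differential at the origin, so its image contains an open set. Since $G'$ vanishes on this image and is analytic, $G\equiv0$.

This settles Softplus. For the other three functions, a pre-activation may sit at a critical point of $\varphi$. We will move the critical points while keeping the network zero on the hyperplanes. To do so, we need to know all linear relations among neurons.

GELU and SiLU satisfy
$$\varphi(-z)=\varphi(z)-z.\tag{4}$$
Call two functions $z,z'$ *equivalent* if $z=z'$, or if $z=-z'$ and $\varphi\in\{\mathrm{GELU},\mathrm{SiLU}\}$. The next lemma is proved in Appendix C.

**Lemma 10.** *Let $\varphi\in\{\mathrm{GELU},\mathrm{SiLU},\mathrm{Mish}\}$. Let $z_1,\dots,z_n$ be non-constant, pairwise inequivalent functions of $t\in\mathbb R$ with*
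$$z_j\in\mathrm{span}_{\mathbb R}\{1,t,\varphi(z_1),\dots,\varphi(z_{j-1})\}\qquad\text{for all }j.$$
*Then $1,t,\varphi(z_1),\dots,\varphi(z_n)$ are linearly independent over $\mathbb R$.*

**Our choice of deformation.** Let $\mathcal Z$ be the finite set of pre-activation values of $G$ at $u=0$. Define
$$q(z)\triangleq\prod_{b\in\{a^2\,:\,a\in\mathcal Z\}}(z^2-b),\qquad\tau_s\triangleq\varphi+sq.$$
Let $G_s$ be the $\tau_s$ network with the same affine maps as $G$. This deformation has three properties.

- We have $\tau_s=\varphi$ on $\mathcal Z$, so $G_s$ and $G$ have the same pre-activation values at zero.
- Since $q$ is even, $\tau_s$ satisfies (4) whenever $\varphi$ does.
- For all small $s\ne0$, the derivative $\tau_s'$ has no zero on $\mathcal Z$. Indeed, $q'(a)\ne0$ for $a\in\mathcal Z\setminus\{0\}$, while $q'(0)=0$ and $\varphi'(0)\ne0$.

**The deformed network vanishes on the hyperplanes.** Fix $v\in\Pi_i$ and restrict both networks to the line $t\mapsto tv$. List the pre-activations of $G$ layer by layer as $z_1,z_2,\dots$, and those of $G_s$ as $\tilde z_1,\tilde z_2,\dots$.

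Call $j$ *new* if $z_j$ is non-constant and is not equivalent to an earlier $z_l$. Let $\mathcal V$ be the span of $1$, $t$, and the functions $\varphi(z_j)$ with $j$ new. By induction and (4), each $z_j$ lies in the span of $1$, $t$, and the $\varphi(z_l)$ with $l<j$ new. The same holds for $\varphi(z_j)$ when $j$ is not new.

Lemma 10 therefore applies to the new indices, and the generators of $\mathcal V$ form a basis. Define a linear map $T$ on $\mathcal V$ by
$$T1=1,\qquad Tt=t,\qquad T\varphi(z_j)=\tau_s(\tilde z_j)\quad\text{for new }j.$$

We show by induction that $Tz_j=\tilde z_j$ and $T\varphi(z_j)=\tau_s(\tilde z_j)$ for all $j$. The first identity follows from the earlier indices, because the two networks have the same affine maps. The second holds by definition if $j$ is new. There are three other cases.

- If $z_j$ is constant, it equals its value $a\in\mathcal Z$ at $t=0$. Then $\tilde z_j=a$ and $\tau_s(a)=\varphi(a)$.
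- If $z_j=z_l$ with $l<j$, then $\tilde z_j=\tilde z_l$, and the identity for $l$ applies.
- If $z_j=-z_l$ with $l<j$ and (4) holds, then $\tilde z_j=-\tilde z_l$. Hence $T\varphi(z_j)=\tau_s(\tilde z_l)-\tilde z_l=\tau_s(\tilde z_j)$.

Applying $T$ to the output, we find that $t\mapsto G_s(tv)$ is the image of the zero function $t\mapsto G(tv)$. Thus $G_s$ vanishes on every $\Pi_i$. By the regular case, $G_s\equiv0$ for all small $s\ne0$. Letting $s\to0$ gives $G\equiv0$. ∎

## 6 Conclusion

We have determined on which thick domains the compact-domain minimum width of Kim et al. (2024) persists for Softplus, GELU, SiLU, and Mish. The answer depends on how fast the activation function decays, so functions that have equal minimum widths on a cube can have different ones elsewhere. Our lower bound uses thickness to prevent the domain from concentrating near the zeros of a network. We do not know the exact criterion without this assumption.

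## A Definition of activation functions

Let $\Phi$ be the standard normal distribution function, $S(z)=1/(1+e^{-z})$, and $Q(z)=\tanh(\log(1+e^z))$. Then
$$\mathrm{GELU}(z)=z\Phi(z),\qquad\mathrm{SiLU}(z)=zS(z),\qquad\mathrm{Mish}(z)=zQ(z).$$
Their derivatives at zero are $1/2$, $1/2$, and $3/5$. For a fixed $\alpha>0$, $\mathrm{Softplus}(z)=\alpha^{-1}\log(1+e^{\alpha z})$. Finally, $\mathrm{Hardswish}(z)=z\min\{\max\{z+3,0\},6\}/6$.

## B Proof of Lemma 9

**Bounded generators.** There are finitely many bounded smooth functions $b_l:\mathbb R\to\mathbb R$ such that the real algebra $\mathcal P$ generated by them and the constants satisfies
$$\varphi'\in\mathcal P,\qquad b_l'\in\mathcal P+z^{\gamma-1}\mathcal P.\tag{5}$$
We choose them as follows.

- For Softplus, take $S(\alpha z)$ and use $S'=S(1-S)$.
- For SiLU, take $S$ and $zS'$, and use $S''=S'(1-2S)$.
- For Mish, take $S$, $Q$, and $zQ'$, and use $Q'=(1-Q^2)S$ and $Q''=Q'(1-S-2QS)$.
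- For GELU, take $\Phi$, $\Phi'$, and $z\Phi'$, and use $\Phi''=-z\Phi'$.

**A linear differential inequality.** Introduce a parameter $R\ge1$, and put $\rho=R^{1-\gamma}$ and $D_i=\rho\,\partial/\partial x_i$. Let $\mathcal A$ be the real algebra of functions of $(x,R)$ generated by $1$, $\rho$, $\rho z^{\gamma-1}$, and $b_l(z)$, where $z$ ranges over the pre-activations of $g$. Since $|z(x)|\le C(1+|x|)$, every element of $\mathcal A$ is bounded on $\{(x,R):|x|\le R\}$.

By the chain rule and (5), the first partial derivatives of $g$ and of each $z$ belong to $\mathcal A$. Applying (5) to the generators then gives $D_i\mathcal A\subset\mathcal A$. Hence $D^\nu g\in\mathcal A$ for every multi-index $\nu$ with $|\nu|\ge1$.

By Hilbert's basis theorem, the ideal generated by these functions is generated by those with $1\le|\nu|\le N$, for some $N$. Put $V=(D^\nu g)_{0\le|\nu|\le N}$. For $|\nu|=N+1$ and $|x|\le R$, we obtain $|D^\nu g|\le C|V|$, with $C$ independent of $R$. Thus $|\nabla V|\le(C/\rho)|V|$, and Grönwall's inequality along segments gives
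$$|V(x)|\le e^{C|x-x'|/\rho}\,|V(x')|\qquad\text{for }|x|,|x'|\le R.\tag{6}$$
Fix $x_0$ with $g(x_0)\ne0$. Given $y$, take $R=1+|x_0|+|y|$. Then (6) yields $|V(y)|\ge|g(x_0)|e^{-CR^\gamma}$.

**From derivatives to the $L^p$ norm.** Let $P$ be the Taylor polynomial of degree $N$ of $w\mapsto g(y+\rho w)$ at zero. Its derivatives at zero are the entries of $V(y)$. By (6) and the bound on derivatives of order $N+1$, the remainder is at most $C|V(y)||w|^{N+1}$ for $|w|\le1$.

All norms on polynomials of degree at most $N$ are equivalent. Therefore, for $0<\delta\le1$,
$$\|g(y+\rho\delta\,\cdot)\|_{L^p(\mathcal B(0,1))}\ge(c\delta^N-C\delta^{N+1})\,|V(y)|.$$
Fix a small $\delta\le r$, independent of $y$, for which the factor is positive. Since $\rho\le1$, we conclude that
$$\|g\|_{L^p(\mathcal B(y,r))}\ge c\rho^{n/p}e^{-CR^\gamma}\ge ce^{-k|y|^\gamma}$$
for a suitable $k$. ∎

## C Proof of Lemma 10

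We work in the field of germs of meromorphic functions at $t=0$. Its derivation is $\partial=d/dt$, and its field of constants is $\mathbb C$.

### C.1 SiLU and Mish

Here $\varphi(z)=zR(e^z)$, where $R(X)=X/(1+X)$ for SiLU and $R(X)=1-2/((1+X)^2+1)$ for Mish. All poles of $R$ are simple. We use the following theorem.

**Lemma 11 (Theorem 3 in Ax, 1971).** *Let $r\ge1$, and let $y_1,\dots,y_r$ be holomorphic germs that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**Neurons as rational functions.** Go through $z_1,\dots,z_n$ in order, and select each function that is not a rational linear combination of the earlier ones plus a constant. Divide the selected functions by a suitable common positive integer to obtain $y_1,\dots,y_r$ with
$$z_j=\langle m_j,y\rangle+b_j,\qquad m_j\in\mathbb Z^r\setminus\{0\},\quad b_j\in\mathbb R.$$
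Put $Y_k=e^{y_k}$. Then $\varphi(z_j)=z_jR(e^{b_j}Y^{m_j})$, where the monomial $Y^{m_j}$ involves only the variables selected up to step $j$. Induction on $j$ shows that all $z_j$ and $\varphi(z_j)$ lie in $\mathbb C(t,Y_1,\dots,Y_r)$, and that
$$y_k\in\mathbb C(t,Y_1,\dots,Y_{k-1}).\tag{7}$$
By Lemma 11, $t,Y_1,\dots,Y_r$ are algebraically independent. We may therefore speak of poles along primes of the unique factorization domain $\mathbb C[t,Y_1^{\pm1},\dots,Y_r^{\pm1}]$.

**Separating directions.** Put two indices in the same *class* if their vectors $m_j$ are proportional, and order the classes by their smallest indices. If $m$ is a primitive integer vector in the direction of a class, then $Y^m-\zeta$ is prime for every $\zeta\in\mathbb C\setminus\{0\}$. We call these the primes of the class. Primes of different classes are not associates.

By induction on $j$, the function $z_j$ has poles only along primes of classes earlier than that of $j$, and $\varphi(z_j)$ can have further poles only along primes of its own class. Indeed, $z_j$ is an affine function of the first member of its class. That member is a linear combination of $1$, $t$, and functions $\varphi(z_l)$ from earlier classes.

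Suppose that $\sum_jc_j\varphi(z_j)$ is affine in $t$, with real $c_j$ not all zero. Take the last class containing a non-zero coefficient, and let $J$ be the set of its indices with $c_j\ne0$. Then $F=\sum_{j\in J}c_j\varphi(z_j)$ has no pole along any prime of this class.

Let $m$ be a primitive vector of the class, and put $w=\langle m,y\rangle$ and $X=Y^m$. For $j\in J$, write $z_j=q_jw+b_j$ with $q_j\in\mathbb Z\setminus\{0\}$. Then $F=wR_1(X)+R_0(X)$, where
$$R_1(X)=\sum_{j\in J}c_jq_jR(e^{b_j}X^{q_j}),\qquad R_0(X)=\sum_{j\in J}c_jb_jR(e^{b_j}X^{q_j}).$$
At any $\zeta\ne0$, these functions have at most simple poles. Let $\rho_1,\rho_0$ be the residues. Since $F$ has no pole along $X-\zeta$, the function $\rho_1w+\rho_0$ vanishes along this prime.

Let $k$ be the last index at which $m$ has a non-zero entry. By (7), $\rho_1w+\rho_0$ does not involve $Y_k$, whereas $X-\zeta$ does. Hence $\rho_1w+\rho_0=0$. As $w$ is non-constant, $\rho_1=\rho_0=0$. Thus the following function of a complex variable $v$ is entire:
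$$vR_1(e^v)+R_0(e^v)=\sum_{j\in J}c_j\varphi(q_jv+b_j).\tag{8}$$

**A pole that cannot cancel.** The poles of $\varphi$ closest to the real axis are $\xi\pm\mathrm i\eta$. Here $(\xi,\eta)=(0,\pi)$ for SiLU and $(\xi,\eta)=(\tfrac12\log2,\tfrac{3\pi}4)$ for Mish.

Choose $j\in J$ with $|q_j|$ maximal, and define $v_0$ by $q_jv_0+b_j=\xi+\mathrm i\eta$. Another term $l\in J$ of (8) must also have a pole at $v_0$. This forces $|q_l|=|q_j|$, and then $z_l=z_j$ or $z_l=2\xi-z_j$.

For SiLU, both possibilities contradict inequivalence. For Mish, exactly one other term has this pole, namely the one with $z_l=2\xi-z_j$. The residue of Mish at $\xi+\mathrm i\eta$ is
$$\kappa=\frac{\xi+\mathrm i\eta}{1+\mathrm i}=\frac{(\xi+\eta)+\mathrm i(\eta-\xi)}2.$$
Cancellation in (8) requires $c_j\kappa=c_l\bar\kappa$. The real and imaginary parts of $\kappa$ are both non-zero, so $c_j=c_l$ and $c_j=-c_l$. This contradicts $c_j\ne0$. ∎

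### C.2 GELU

Put $P_j=\Phi(z_j)$ and $E_j=\Phi'(z_j)$. Then $z_j\in\mathbb R[t,P_1,\dots,P_{j-1}]$ and $\varphi(z_j)=z_jP_j$. It therefore suffices to prove that $t,P_1,\dots,P_n$ are algebraically independent over $\mathbb C$. We use induction on $n$, the case $n=0$ being trivial.

By the induction hypothesis, $z_1,\dots,z_n$ are non-constant elements of a polynomial ring, and they are distinct up to sign. Hence
$$z_i^2-z_j^2=(z_i-z_j)(z_i+z_j)\quad\text{is non-constant for }i\ne j.\tag{9}$$

**Differential forms.** The field $\mathcal F=\mathbb C(t,E_1,P_1,\dots,E_n,P_n)$ is closed under $\partial$. We use its space $\Omega$ of Kähler differentials over $\mathbb C$. Recall that elements of $\mathcal F$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent over $\mathcal F$. Define
$$\omega_j\triangleq\frac{dE_j}{E_j}+z_j\,dz_j,\qquad\theta_j\triangleq dP_j-E_j\,dz_j-P_j\omega_j.$$
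Contraction $\iota_\partial$ with $\partial$ annihilates both forms, and direct calculation gives
$$d\omega_j=0,\qquad d\theta_j=\omega_j\wedge\theta_j.\tag{10}$$
Hence the Lie derivative $\mathcal L=\iota_\partial d+d\iota_\partial$ also annihilates both. It satisfies $\mathcal L(a\beta)=(\partial a)\beta+a\mathcal L\beta$ for $a\in\mathcal F$ and $\beta\in\Omega$.

For a non-constant holomorphic germ $u$, the functions $u$ and $e^u$ are algebraically independent. So $d(e^u)/e^u-du\ne0$ whenever both lie in $\mathcal F$. Taking $u=-z_i^2/2$ and $u=(z_i^2-z_j^2)/2$, and using (9), we obtain
$$\omega_i\ne0,\qquad\omega_i\ne\omega_j\quad\text{for }i\ne j.\tag{11}$$

**Independence of the $\theta_j$.** Let $\mathcal W$ be the $\mathcal F$-span of the $\omega_j$, and choose a basis of $\mathcal W$ among them. We claim that the $\theta_j$ are linearly independent modulo $\mathcal W$.

Otherwise, take a minimal set $J$ for which $(\theta_j)_{j\in J}$ is dependent modulo $\mathcal W$, and fix $i\in J$. There is a unique relation
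$$\sum_{j\in J}a_j\theta_j=\beta\in\mathcal W\qquad\text{with }a_i=1,\tag{12}$$
and all $a_j$ are non-zero. Applying $\mathcal L$ gives a relation without $\theta_i$, which must be trivial. Thus the $a_j$ and the coordinates of $\beta$ are constants.

Apply $d$ to (12), and subtract the wedge product of $\omega_i$ with (12). By (10),
$$\sum_{j\in J\setminus\{i\}}a_j(\omega_j-\omega_i)\wedge\theta_j=-\omega_i\wedge\beta.$$
The $\theta_j$ in this sum are independent modulo $\mathcal W$. Therefore $\omega_j=\omega_i$ for all $j\in J$, and $\omega_i\wedge\beta=0$. By (11), $J=\{i\}$ and $\theta_i=b\omega_i$ for some $b\in\mathcal F$. Applying $\mathcal L$ shows that $b\in\mathbb C$.

For $v=(P_i+b)/E_i$, the identity $\theta_i=b\omega_i$ becomes $dv=(1+vz_i)\,dz_i$. So $v$ and $z_i$ are algebraically dependent. Since $z_i$ is non-constant, $(\Phi(z)+b)/\Phi'(z)$ is an algebraic function of $z$, and hence grows at most polynomially. However, at least one of $b$ and $1+b$ is non-zero, so this function grows like $e^{z^2/2}$ at one end of the real axis. This contradiction proves the claim.

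**Conclusion.** By the claim, the $n$ forms $dP_j-E_j\,dz_j=\theta_j+P_j\omega_j$ are linearly independent. They are annihilated by $\iota_\partial$, whereas $dt$ is not. Together with $dt$, they give $n+1$ independent forms in the span of $dt,dP_1,\dots,dP_n$. Hence $t,P_1,\dots,P_n$ are algebraically independent. ∎

## D Proof of Corollary 3

The domain $\mathcal X_\beta$ is thick. Indeed, if $(t,y)\in\mathcal X_\beta$, then $\mathcal X_\beta$ contains the unit ball centered at $(t-1,y+y/|y|)$, where $y/|y|$ is any unit vector if $y=0$.

If a ray has a direction other than $e_1$, its unit neighborhood eventually lies in $\mathcal X_\beta$, so the integral in Definition 1 diverges. It remains to test the positive first axis. For $\varrho\ge1$ and fixed $k>0$,
$$ce^{-4k\varrho^\gamma}\le\int_{|y|\ge\varrho}e^{-k|y|^\gamma}\,dy\le Ce^{-k\varrho^\gamma/2}.$$
Thus $\mathcal X_\beta$ has a $\gamma$-exit if and only if $\int_e^\infty\exp(-k(\log t)^{\beta\gamma})\,dt<\infty$ for some $k$. This holds exactly when $\beta\gamma\ge1$, so Theorem 2 gives the last two rows of the table.

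For ReLU, note that the points within any fixed distance of the positive first axis meet $\mathcal X_\beta$ in a bounded set. After the change of coordinates in the proof of Lemma 5, we therefore have $\mu(\mathcal T)<\infty$. Lemma 7(i), Lemma 6, and the lower bound $\max\{d_x,d_y\}$ give the first row. ∎

## E Proof of Theorem 4

Write $d=d_x$. By Lemma 6 and an affine change of coordinates, it suffices to approximate, at width $d$, a continuous $f^*\ge0$ with compact support in $(0,1/2)^d$. Fix $\varepsilon>0$.

**Folding each coordinate.** For $m,m'\in\{n,n^2,n^3,\dots\}$, define
$$\kappa(t)\triangleq\big(2\min\{\max\{t,0\},1\}^m-1\big)^{m'},\qquad U(x)\triangleq(\kappa(x_1),\dots,\kappa(x_d)).$$
The function $\kappa$ is non-negative and equals $1$ outside $(0,1)$. Hence $U(x)\notin\mathcal T$ for $x\notin(0,1)^d$. Moreover, with $t_0=2^{-1/m}$, the map $U$ restricts to a homeomorphism $U_0:(0,t_0)^d\to(0,1)^d$.

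Choose $m$ so large that $\|f^*\|_\infty(1-t_0^d)^{1/p}\le\varepsilon$. Then choose $m'$ so large that $U$ maps the support of $f^*$ into $\Delta$. Let $F=f^*\circ U_0^{-1}$, extended by zero. Then $F\circ U=f^*$ outside $(0,1)^d\setminus(0,t_0)^d$, so $\|F\circ U-f^*\|_p\le\varepsilon$.

Apply Lemma 7(i) to $F$ and to the image under $U$ of the Lebesgue measure on $(0,1)^d$. The function $g=f_{\mathrm{ReLU}}\circ U$ vanishes outside $(0,1)^d$ and satisfies $\|g-f^*\|_p\le2\varepsilon$.

**Implementation by $\sigma$.** The function $g$ is a network of width $d$ whose neurons apply either ReLU or the $n$-th power. The power neurons receive inputs in $[-1,1]$. Replace ReLU by $\sigma_K$. As Kidger and Lyons (2020) do for squares, replace $s^n$ by a rescaled copy of the activation function,
$$K^n\big(\sigma(t^*+s/K)-\sigma(t^*)\big)/\lambda,$$
which converges to $s^n$ uniformly on bounded sets. The resulting $\sigma$ networks $g_K$ have width $d$ and converge to $g$ uniformly on $\mathbb R^d$.

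Since $\sigma$ vanishes on a left half-line, the network $\sigma_K(g_K-\varepsilon)$ is exactly zero outside $(0,1)^d$ for all large $K$. It converges uniformly to $\mathrm{ReLU}(g-\varepsilon)$, which is within $3\varepsilon$ of $f^*$ in $L^p$ because $f^*\ge0$. This proves the upper bound. The matching lower bound $\max\{d_x,d_y\}$ was noted at the start of Section 5. ∎
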